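# A Short Proof of the Minimax Theorem for Sup-Convexlike Functions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Ruiz Galán's extension of Fan's minimax theorem under its original hypotheses: compactness and upper semicontinuity in the first variable, inf-concavelikeness of the restrictions to all sufficiently large finite sets of the second variable, and sup-convexlikeness in the second variable. The usual appeal to the Hahn–Banach theorem or to separation is replaced by minimizing one weight and adding finitely many vectors.

*Keywords:* Minimax theorems, sup-convexlikeness, theorems of the alternative

*2020 Mathematics Subject Classification:* 49K35, 49J35, 90C47

**Contents:** 1. Introduction. 2. The minimax theorem. 3. A variant with integer weights.

## 1. Introduction

Every function $\Phi : A \times B \longrightarrow \mathbb{R}$ on a product of nonempty sets satisfies

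$$\sup_{x \in A} \inf_{y \in B} \Phi(x,y) \leq \inf_{y \in B} \sup_{x \in A} \Phi(x,y),$$

and a *minimax theorem* gives conditions for equality. The first one was proved by J. von Neumann [15] for matrix games. K. Fan [4] found a version in which $A$ and $B$ need not lie in vector spaces. In his terminology, $\Phi$ is *convexlike* on $B$ if each convex combination of two functions $\Phi(\cdot,y_1)$ and $\Phi(\cdot,y_2)$ lies above some $\Phi(\cdot,y_0)$. It is *concavelike* on $A$ if each convex combination of two functions $\Phi(x_1,\cdot)$ and $\Phi(x_2,\cdot)$ lies below some $\Phi(x_0,\cdot)$.

**Theorem 1.1 (Fan).** *Equality holds above whenever $A$ is a compact topological space and $\Phi$ is upper semicontinuous on $A$, concavelike on $A$ and convexlike on $B$.*

Here upper semicontinuity on $A$ refers to each of the functions $\Phi(\cdot,y)$. G. Kassay and J. Kolumbán [8] weakened the concavity assumption. M. Ruiz Galán [12, Theorem 2.15] weakened both the concavity and the convexity assumptions. He also showed that his conditions are necessary when, in addition, $B$ is compact and $\Phi$ is lower semicontinuous on $B$ [12, Theorem 2.20]. His minimax theorem is Theorem 2.3 below.

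The standard proofs of such results have two steps. Compactness first reduces $B$ to finitely many points, and one then has to find suitable convex weights for those points. The difficulty lies in the second step. In [12] the weights come from the Mazur–Orlicz theorem, following a method of S. Simons (see [13]). The brief proofs of Fan-type theorems by J. M. Borwein and D. Zhuang [2] and by J. B. G. Frenk and G. Kassay [6] obtain them by separation. This hands the difficulty to the quoted result, since finite-dimensional separation and many minimax theorems can be derived from one another [7]. There are also direct methods:

- induction starting from the case of two functions, as in H. Kneser [9];
- minimization of a squared error, as in H. Nikaidô [11] and J. Calder [3];
- for matrix games, the induction of L. H. Loomis [10] (see also [16]) and Fourier–Motzkin elimination [17].

We keep the standard first step and give a different argument for the second. Besides the $m$ weights we are looking for, we allow one extra weight, attached to the *minimum* of the $m$ functions. The enlarged problem has an obvious solution, which puts all the mass on the extra weight. We then make that weight as small as possible, and a single sum of $m$ vectors shows that it is zero.

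Section 2 contains the whole proof, in Lemma 2.2 and Theorem 2.3, and compares it with the earlier ones. Section 3, which the proof does not need, shows that the minimization can be replaced by counting.

## 2. The minimax theorem

We write $\Delta_m$ for the set of vectors in $\mathbb{R}^m$ with nonnegative coordinates of sum $1$, and we put

$$\mu(u) := \min_{j=1,\ldots,m} u_j \qquad (u \in \mathbb{R}^m).$$

A *convex cone* is a nonempty set closed under addition and under multiplication by positive scalars. It need not be topologically closed. The following notions come from [12, Definition 2.1].

**Definition 2.1.** A function $\Phi : A \times B \longrightarrow \mathbb{R}$ is *sup-convexlike* on $B$ if, for all $m \geq 1$, $y_1,\ldots,y_m \in B$ and $t \in \Delta_m$, some $y_0 \in B$ satisfies

$$\sup_{x \in A} \Phi(x,y_0) \leq \sup_{x \in A} \sum_{j=1}^m t_j \Phi(x,y_j).$$

It is *inf-concavelike* on $A$ if, for all $n \geq 1$, $x_1,\ldots,x_n \in A$ and $s \in \Delta_n$, some $x_0 \in A$ satisfies

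$$\inf_{y \in B} \sum_{i=1}^n s_i \Phi(x_i,y) \leq \inf_{y \in B} \Phi(x_0,y).$$

The statement of the next lemma is classical. For finitely generated cones it is J. Ville's theorem of the alternative [14], and in general it is a case of the theorem of Fan, Glicksberg and Hoffman [5]. Our contribution is its proof.

**Lemma 2.2.** *Let $K \subset \mathbb{R}^m$ be a convex cone on which $\mu \leq 0$. Then there is $t \in \Delta_m$ such that $\sum_{j=1}^m t_j u_j \leq 0$ for all $u \in K$.*

**Proof.** The points $(t_0,t_1,\ldots,t_m) \in \Delta_{m+1}$ for which

$$p(u) := t_0\,\mu(u) + \sum_{j=1}^m t_j u_j \leq 0 \quad \text{for all } u \in K \tag{1}$$

form a closed, hence compact, set containing $(1,0,\ldots,0)$. Choose one with $t_0$ least. If $t_0 = 0$ we are done, so suppose that $t_0 > 0$.

Let $j \in \{1,\ldots,m\}$. Adding $t_0/m$ to $t_j$ and then dividing all the weights by their sum lowers $t_0$, so the new weights violate (1). Thus some $u^j \in K$ satisfies

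$$p(u^j) + \frac{t_0}{m}\,u^j_j > 0. \tag{2}$$

As $p(u^j) \leq 0$, the coordinate $u^j_j$ is positive, and we rescale $u^j$ so that $u^j_j = 1$. Put $u := u^1 + \cdots + u^m \in K$. For each $k$, since $\mu(u^k) \leq 0$,

$$u_k = 1 + \sum_{j \neq k} u^j_k \geq 1 + \sum_{j=1}^m \mu(u^j).$$

The same lower bound therefore holds for $\mu(u)$. The remaining part of $p$ is linear, so

$$p(u) \geq t_0 + \sum_{j=1}^m p(u^j) = \sum_{j=1}^m \left( p(u^j) + \frac{t_0}{m} \right) > 0$$

by (2). This contradicts (1). $\square$

**Theorem 2.3 (Ruiz Galán [12, Theorem 2.15]).** *Consider a nonempty compact topological space $A$, a nonempty set $B$ and a function $\Phi : A \times B \longrightarrow \mathbb{R}$ that is upper semicontinuous on $A$. Assume that*

(i) *for some finite $B_1 \subset B$, the restriction of $\Phi$ to $A \times B_0$ is inf-concavelike on $A$ whenever $B_0$ is a nonempty finite set with $B_1 \subset B_0 \subset B$, and*

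(ii) *$\Phi$ is sup-convexlike on $B$.*

*Then*

$$\inf_{y \in B} \max_{x \in A} \Phi(x,y) = \max_{x \in A} \inf_{y \in B} \Phi(x,y).$$

**Proof.** The maxima exist because each $\Phi(\cdot,y)$ and their infimum are upper semicontinuous functions from the compact space $A$ to $[-\infty,\infty)$. The inequality "$\geq$" always holds. So we fix a real number $\alpha > \max_{x \in A} \inf_{y \in B} \Phi(x,y)$ and show that the left-hand side is at most $\alpha$.

The open sets $\{x \in A : \Phi(x,y) < \alpha\}$, $y \in B$, cover $A$. Take a finite subcover, indexed by $B_0 = \{y_1,\ldots,y_m\}$ and enlarged if necessary so that $B_1 \subset B_0$. The vectors

$$f(x) := \big(\Phi(x,y_1) - \alpha, \ldots, \Phi(x,y_m) - \alpha\big)$$

then satisfy $\mu(f(x)) < 0$ for all $x \in A$. By (i), for any $x_1,\ldots,x_n \in A$ and $s \in \Delta_n$ there is $x_0 \in A$ with

$$\mu\left( \sum_{i=1}^n s_i f(x_i) \right) \leq \mu(f(x_0)) < 0.$$

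Hence Lemma 2.2 applies to the cone $K$ of positive multiples of these convex combinations. It yields $t \in \Delta_m$ such that

$$\sum_{j=1}^m t_j \Phi(x,y_j) \leq \alpha \quad \text{for all } x \in A.$$

By (ii), some $y_0 \in B$ satisfies $\max_{x \in A} \Phi(x,y_0) \leq \alpha$. $\square$

**Remark 2.4.** The space $A$ need not be Hausdorff, $\Phi$ need not be bounded below, and the common value may be $-\infty$. The last line of the proof requires only that

$$\inf_{y \in B} \sup_{x \in A} \Phi(x,y) \leq \sup_{x \in A} \sum_{j=1}^m t_j \Phi(x,y_j)$$

for all finite convex combinations. So the same proof works with (ii) replaced by this weaker condition, which is due to A. Stefanescu and is now called *infsup-convexity* (see [1, Section 2]).

We now explain in what sense the argument is simpler. The proof in [12] passes through Lemmas 2.5 and 2.8 and Proposition 2.9 of that paper, and it rests on the Mazur–Orlicz theorem. The shortest earlier route that we know is the separation method of [2, 6], which in our setting separates $K$ from the open positive orthant. That route is brief as long as the separation theorem is quoted. To make it self-contained by the usual nearest-point argument, one has to:

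1. form an auxiliary closed convex set, such as the closure of $(1,\ldots,1) - K + [0,\infty)^m$, and check that it misses the origin;
2. find its point of least Euclidean norm;
3. expand the squared norm along segments and pass to a limit, to obtain a linear inequality;
4. check the signs of the coefficients, remove the constant term and normalize.

Lemma 2.2 has a counterpart of the second item, the choice of the least $t_0$. The other three items are replaced by adding the inequalities (2). No closure, norm or limiting variation occurs, and the weights are nonnegative and normalized from the outset. Compared with the inductive and elimination methods [9, 10, 17], there is no separate two-function case and no passage to smaller systems. Unlike the arguments for matrices, the proof also treats arbitrary cones directly, as Theorem 2.3 requires.

Two ingredients have clear precedents. The largest coordinate, the mirror image of $\mu$, is the sublinear functional to which the Mazur–Orlicz theorem is applied in [12, 13]. Choosing an extremal functional and proving that it is linear is the plan of the proof of the Hahn–Banach theorem by minimal sublinear functionals (see [13]). Here that plan is carried out within the explicit family (1), where linearity follows from the vanishing of one coefficient. We have not found this proof of Lemma 2.2 elsewhere, although the literature on theorems of the alternative is too large for us to exclude an earlier appearance.

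## 3. A variant with integer weights

Apart from the choice of the least $t_0$, the proof of Lemma 2.2 uses only arithmetic and order. For the purposes of Theorem 2.3, even that choice can be avoided.

**Proposition 3.1.** *Let $K \subset \mathbb{R}^m$ be a convex cone on which $\mu \leq 0$. For each integer $N \geq 0$ there are nonnegative integers $n_1,\ldots,n_m$ of sum $N$ such that*

$$m\,\mu(u) + \sum_{j=1}^m n_j u_j \leq 0 \quad \text{for all } u \in K. \tag{3}$$

**Proof.** For $N = 0$ this is the hypothesis. Suppose that (3) holds, and call its left-hand side $p(u)$. This is (1) with $t_0 = m$ and $t_j = n_j$. If no $n_j$ could be increased by $1$ without violating (3), then for each $j$ some $u^j \in K$ would satisfy (2). The argument following (2) does not use the normalization of the weights, so it would again give a contradiction. Hence we can pass from $N$ to $N+1$. $\square$

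To deduce Theorem 2.3, take $\alpha$, $f$ and $K$ as in its proof. Let $M \geq 0$ be an upper bound for all the coordinates of $f$ on $A$, which exists by compactness and upper semicontinuity. For $u = f(x)$ we have $\sum_j u_j \leq \mu(u) + (m-1)M$, so (3) gives

$$\sum_{j=1}^m \frac{n_j + m}{N + m^2}\,\Phi(x,y_j) \leq \alpha + \frac{m(m-1)M}{N + m^2} \quad \text{for all } x \in A.$$

The coefficients on the left form a point of $\Delta_m$. Applying (ii) and letting $N \to \infty$, we obtain $\inf_{y \in B} \max_{x \in A} \Phi(x,y) \leq \alpha$. In this version the only compactness used is that of $A$.
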